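# Cleaning Just Enough: Settling Acyclic Self-Join-Free COUNT and SUM Queries in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

On a database that violates its primary keys, a query has consistent answers, returned by every repair, and possible answers, returned by some repair. We ask how much of the database must be cleaned before the two coincide. An expert reveals the correct tuple in any conflict we ask about. The benchmark OPT is the cost of the cheapest sufficient set of questions, chosen with advance knowledge of the replies.

For every fixed acyclic self-join-free COUNT or SUM query, with any grouping and polynomially bounded integer values and costs, we give a randomized strategy that pays at most $(1+\varepsilon)\,d\cdot\mathsf{OPT}$ with high probability. Here $d$ is the number of inconsistent tables in the query. The strategy uses $d$ rounds of questions and $O(\varepsilon^{-3}N\log^2N)$ time on $N$ tuples, whatever the attack graph. The factor $d$ is necessary, and so are $d$ rounds when questions have individual costs. Acyclicity is necessary under a standard hypothesis. Under set semantics, we characterize the self-join-free queries that admit a constant factor.

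## 1 Introduction

A table violates its primary key when several tuples share a key value. Such tuples form a *block*, and a *repair* keeps one tuple per block. *Data cleaning* tries to identify the correct repair, often with human help. *Consistent query answering* (CQA) [4] leaves the conflicts in place and reports the answers on which all repairs agree.

Fan, Koutris, Ouyang and Wijsen [16] showed that CQA takes linear time for acyclic self-join-free Boolean queries with a *pair-pruning join tree* (PPJT). For non-Boolean queries with a PPJT, they compute the consistent answers $\mathsf{OUT}_c$ in time $O(N\cdot|\mathsf{OUT}_p|)$, where $\mathsf{OUT}_p$ is the set of possible answers. They propose CQA as a way to use the data while cleaning is under way.

Their experiments suggest that most of this cleaning may never be needed. In their StackOverflow data, 30.9% of the largest table is in conflict. Yet $\mathsf{OUT}_c=\mathsf{OUT}_p$ for four of the five queries, and the fifth has 1245 consistent answers out of 1250. Once the two sets are equal, no further cleaning can change the result. This raises a question:

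> *Which blocks should be cleaned to make $\mathsf{OUT}_c=\mathsf{OUT}_p$, and can they be found about as fast as Yannakakis's algorithm evaluates a Boolean query?*

There are three obstacles. The blocks that are needed depend on replies we have not yet seen. The join can be far too large to list. Finally, join tuples can cancel, so a conflict may take part in the join without affecting the result.

**Contributions.** The answer is strongest for queries with aggregation, which [16] removes from its TPC-H workload. All bounds are in data complexity, with polynomially bounded integer values and costs.

*Algorithms.* For every acyclic self-join-free COUNT or SUM query, a randomized strategy closes the gap in near-linear time and $d$ rounds. Its cost is within a factor $(1+\varepsilon)d$ of the optimum for the actual correct repair (Theorem 1). The blocks that can affect the result are computable in randomized linear time. If the query is also free-connex, its consistent answers are computable in randomized time $O(N+|\mathsf{OUT}_c|)$ (Theorem 2).

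No PPJT is needed. For example, it is coNP-complete to decide whether $R(\underline x,z),S(\underline y,z)$ has a match in every repair [20]. Whether it has the *same number* of matches in every repair can be decided in randomized linear time.

*Set semantics.* Without aggregation, a self-join-free query either admits the factor $d$ or forces a factor $\Omega(N)$. A syntactic condition separates the two cases (Theorem 3).

*Lower bounds.* For every self-join-free aggregate query, the factor $d$ is necessary, and with individual costs so are $d$ rounds. Under a standard hypothesis, near-linear time is impossible for every cyclic self-join-free query with a non-key position (Theorem 4), and for some acyclic query with a self-join (Proposition 2).

## 2 Related Work

CQA originates in [4], and its complexity for self-join-free conjunctive queries under primary keys is classified in [20]. For aggregates, one usually computes the range of values over all repairs [5]. This is NP-hard in general, and [3] determines when the lower endpoint has a rewriting. We study the case in which the range is a single point, and the cost of reaching it. A polynomial-time test for this case is to be expected, since it asks for zero variance (compare [17]). The new part of Theorem 2 is the linear time bound.

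Query-driven cleaning with an oracle appears in [9], and cleaning guided by certain predictions in [18]. Interactive evaluation of Boolean provenance has been studied with respect to the expected and the worst-case number of questions; see [2]. Our benchmark comes from priced information [14, 15] and from aggregation over uncertain values [19].

The closest result is by Carmo et al. [13]. They evaluate $d$ expensive predicates on an explicitly given list of tuples, achieve the factor $d$, and prove it optimal for deterministic algorithms. In our terms, this corresponds to a materialized full join in which nothing cancels. Theorem 1 keeps nearly the same factor with grouping, cancellation and arbitrary blocks, in time near-linear in the base tables.

Several of our tools are borrowed. Lemma 1 adapts the maximum-degree monomial argument of Nisan and Smolensky (see [12]) and Midrijānis [21]. Lemma 2 is the primal-dual analysis of vertex cover [7], and raising dual variables geometrically is a standard way to speed it up. Lemma 3 is a case of the principle that all partial derivatives cost about one evaluation [8]. Lemma 4 uses product versions [11] of the sketch of [1].

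## 3 Background

**Blocks and repairs.** An instance $\mathbf{db}$ is a set of at most $N$ facts. A *block* is a maximal set of facts of one relation that agree on its primary key. A block is *inconsistent* if it has at least two facts, and a relation is inconsistent if it has such a block. A *repair* contains exactly one fact of each block.

**Conjunctive queries.** A query has the form $q(\vec u)\text{ :- }F_1,\dots,F_k$, where $\vec u$ lists distinct free variables. It is *self-join-free* if no relation name repeats. We underline key positions, and write $\mathsf{key}(F)$ and $\mathsf{vars}(F)$ for the key variables and all variables of an atom. The *closure* of a set of variables is taken under the dependencies $\mathsf{key}(F_i)\to\mathsf{vars}(F_i)$. An *embedding* is a valuation $\theta$ that maps every atom to a fact.

**Acyclicity.** A query is *acyclic* if it has a *join tree*, that is, a tree on its atoms in which the atoms containing any given variable are connected. For a set $C$ of variables, an acyclic query is *$C$-connex* if it stays acyclic when an atom with variable set $C$ is added. It is *free-connex* if this holds for its free variables [6].

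**Aggregation.** Each fact $f$ has an integer weight $w(f)$. Read as an *aggregate query*, $q$ assigns to the group $\vec c$ on a repair $r$ the value
$$g_{\vec c}(r)=\sum_{\theta(q)\subseteq r,\ \theta(\vec u)=\vec c}\ \prod_{i=1}^k w(\theta(F_i)).$$
The *result* on $r$ is the set of pairs $(\vec c,g_{\vec c}(r))$ with nonzero value. Weights 1 express COUNT, attribute values express SUM, and weight 0 expresses a failed selection. Under *set semantics*, weights are ignored and the result is the usual set $q(r)$.

In both cases, $\mathsf{OUT}_c$ and $\mathsf{OUT}_p$ are the intersection and the union of the results over all repairs. The instance is *settled* if they are equal. A block *matters* if two repairs that differ only in that block have different results.

**Cleaning strategies.** There is an unknown *true repair* $r^*$. Asking about a block $b$ costs a known positive integer $\mathsf{cost}(b)$ and deletes the facts of $b$ that are not in $r^*$. We write $\mathbf{db}|_B$ for the instance left after asking about a set $B$ of blocks, and define
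$$\mathsf{OPT}=\min\{\mathsf{cost}(B):\mathbf{db}|_B\text{ is settled}\}.$$
A *strategy* asks about a set of blocks in each *round* and then sees the replies. It *succeeds with ratio $\rho$* if it stops on a settled instance, having paid at most $\rho\cdot\mathsf{OPT}$. We write $d$ for the number of atoms whose relation is initially inconsistent.

**Model of computation.** The query is fixed, and weights and costs are bounded in absolute value by a fixed polynomial in $N$. Arithmetic on $O(\log N)$-bit numbers and hash table operations take constant time. *With high probability* means with probability at least $1-N^{-\gamma}$, for any desired constant $\gamma$, on every instance and every true repair.

## 4 A Near-Linear-Time Cleaning Strategy

We begin with an example. The following query, with all weights 1, counts orders per region:
$$q^{\mathsf{ex}}(z)\text{ :- }\mathsf{Order}(\underline x,y),\ \mathsf{Customer}(\underline y,z).$$

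| Order key | Candidate customers | Customer key | Candidate regions |
|---|---|---|---|
| $o_0$ | Ann, Bob | Ann | North |
| each of $o_1,\dots,o_n$ | Bob, Cyd | Bob | North |
| | | Cyd | North, South |

All $n+2$ inconsistent blocks take part in the join. The block of $o_0$ does not matter, because both candidates contribute to the same group. The other $n+1$ blocks matter, but asking about all of them can be wasteful. With unit costs, $\mathsf{OPT}=1$ if Cyd lives in the North, while $\mathsf{OPT}\ge n$ if Cyd lives in the South.

Section 4.1 identifies small sets of blocks of which at least one must be cleaned. Section 4.2 covers these sets without listing them. Sections 4.3 and 4.4 treat consistent answers and set semantics.

### 4.1 Terms

Fix a *base repair* $r_0$, and call the facts outside it *alternatives*. A *choice* is a set $M$ of alternatives with at most one from each block. It determines the repair $r_M$ obtained by swapping $M$ into $r_0$, and every repair arises from exactly one choice.

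Let $g$ be a function from repairs to integer vectors, such as $g=(g_{\vec c})_{\vec c}$. By Möbius inversion, there are unique coefficients $\hat g$ such that
$$g(r_M)=\sum_{L\subseteq M}\hat g(L)\quad\text{for all choices }M,\qquad\text{namely}\quad\hat g(M)=\sum_{L\subseteq M}(-1)^{|M\setminus L|}g(r_L).\tag{1}$$

**Definition 1.** A *term* of $g$ is a nonempty choice $M$ with $\hat g(M)\ne0$. It *meets* the blocks of its facts. The *degree* of $g$ is the largest size of a term, or 0 if there is none.

**Example 1.** Let $r_0$ take the first candidate in each block above. The terms are the $n$ pairs $\{\mathsf{Order}(o_i,\text{Cyd}),\mathsf{Customer}(\text{Cyd},\text{South})\}$. Each has coefficient $-1$ for North and $+1$ for South. ∎

A function depends on a block $b$ if and only if some term meets $b$. Indeed, if no term meets $b$, the first identity in (1) shows that $g$ does not depend on $b$. If $g$ does not depend on $b$ and $M$ contains $f\in b$, then the summands for $L$ and $L\cup\{f\}$ in the second identity cancel.

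An aggregate query is a sum over embeddings of functions that each depend on at most $d$ blocks. Its degree is therefore at most $d$, and the instance is settled exactly when the degree is 0.

**Which blocks must be cleaned?** After asking about $B$, we use the base repair that agrees with $r^*$ on $B$ and with $r_0$ elsewhere.

**Lemma 1.** *Let $g$ have degree at most $j$, where $j\ge1$, and let $g'$ be its restriction to the repairs of $\mathbf{db}|_B$. Then $g'$ has degree at most $j$. Its terms of size $j$ are exactly the size-$j$ terms of $g$ that meet no block of $B$.*

*Proof.* Let $K$ be the set of alternatives that $r^*$ selects in $B$. The choices of $\mathbf{db}|_B$ are the choices $M$ that meet no block of $B$, and such an $M$ now denotes the repair $r_{M\cup K}$. By (1),
$$g(r_{M\cup K})=\sum_{M'\subseteq M}\ \sum_{L\subseteq K}\hat g(M'\cup L).$$
Uniqueness gives $\hat g'(M)=\sum_{L\subseteq K}\hat g(M\cup L)$. If $|M|\ge j$, all summands with $L\neq\emptyset$ vanish, so $\hat g'(M)=\hat g(M)$. ∎

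Say that $B$ *covers* a term if the term meets a block of $B$. By Lemma 1, when the degree is at most $j$, a set that settles the instance must cover all terms of size $j$. Conversely, asking about any set that covers them lowers the degree to at most $j-1$.

Our strategies therefore run rounds $j=d,d-1,\dots,1$, and round $j$ covers all current terms of size $j$. To bound the cost, we give each such term a *charge* $y_M\ge0$. The *load* of a block is the total charge, over all rounds, of the terms that meet it.

**Lemma 2.** *Let $\alpha,\beta>0$. Suppose that every block $b$ has load at most $\beta\,\mathsf{cost}(b)$, and every block asked about has load at least $\alpha\,\mathsf{cost}(b)$. Then the strategy pays at most $(\beta/\alpha)\,d\cdot\mathsf{OPT}$.*

*Proof.* Let $B$ be the set asked about and let $B^*$ be an optimal set. The set $B^*$ also settles every intermediate instance, so it covers every charged term by Lemma 1. Each term meets at most $d$ blocks. Hence
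$$\alpha\,\mathsf{cost}(B)\le\sum_b\mathsf{load}(b)\le d\sum_My_M\le d\sum_{b\in B^*}\mathsf{load}(b)\le d\beta\cdot\mathsf{OPT}.\qquad∎$$

**Proposition 1.** *Suppose that $g$ is computable in polynomial time and has degree at most a constant $d$. Then a deterministic polynomial-time strategy makes $g$ constant in $d$ rounds with ratio $d$. This covers all aggregate queries, including cyclic ones and those with self-joins.*

*Proof.* In round $j$, list the terms of size $j$ using (1). For each in turn, raise its charge until some block that it meets has load equal to its cost. Then ask about all blocks whose load has reached their cost. Apply Lemmas 1 and 2 with $\alpha=\beta=1$. ∎

**Main Result.** There can be $\Theta(N^d)$ terms, even for an acyclic query. Nevertheless, almost the same guarantee is achievable in near-linear time.

**Theorem 1.** *Let $q$ be an acyclic self-join-free aggregate query, and let $1/N\le\varepsilon\le1$. There is a randomized strategy that uses at most $d$ rounds, runs in time $O(\varepsilon^{-3}N\log^2N)$, and with high probability succeeds with ratio $(1+\varepsilon)d$.*

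The running time does not depend on the number of groups. Once the strategy stops, the true result is obtained by evaluating $q$ on any remaining repair.

### 4.2 The Algorithm

Define the *mass* of a choice as $\mu(M)=\sum_{\vec c}\hat g_{\vec c}(M)^2$. The mass is at least 1 for a term and 0 for any other nonempty choice. We will charge all terms simultaneously, in proportion to their mass. The algorithm never sees an individual term. It only estimates the total mass at each block.

**The polynomial.** Introduce an indeterminate $x_f$ for each alternative $f$, and write $x^M=\prod_{f\in M}x_f$. For an alternative $f$, let $z_f=x_f$. For a fact $f\in r_0$, let $z_f=1-\sum x_{f'}$, where $f'$ ranges over the alternatives in the block of $f$. Summing over embeddings into $\mathbf{db}$, put
$$P_{\vec c}=\sum_{\theta(\vec u)=\vec c}\ \prod_{i=1}^k w(\theta(F_i))\,z_{\theta(F_i)}.$$
Since $q$ is self-join-free, the $k$ factors involve alternatives of different relations. Every monomial is therefore $x^M$ for a choice $M$. At the 0/1 point that represents a choice $M$, each $z_f$ indicates whether $f\in r_M$, so $P_{\vec c}$ takes the value $g_{\vec c}(r_M)$. Uniqueness in (1) yields
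$$P_{\vec c}=\sum_M\hat g_{\vec c}(M)\,x^M.\tag{2}$$

Let $w_{\max}\ge1$ bound the absolute weights. There are at most $N^k$ embeddings, and the absolute values of the coefficients of each $z_f$ sum to at most $N$. So in every round the total mass is at most $W=(N^2w_{\max})^{2k}$.

**Evaluating derivatives.** To keep groups apart, introduce an indeterminate $s_{v,a}$ for each free variable $v$ and each constant $a$ of $\mathbf{db}$. Put $\sigma(\vec c)=\prod_{v\in\vec u}s_{v,c_v}$. For an alternative $f$, define
$$Y_f^j=\sum_{M\ni f,\ |M|=j}\ \sum_{\vec c}\hat g_{\vec c}(M)\,\sigma(\vec c)\,x^{M\setminus\{f\}}.$$
This polynomial is multilinear of degree at most $t=k+|\vec u|$. Distinct pairs $(M,\vec c)$ give distinct monomials.

**Lemma 3.** *Given $j$ and polynomially bounded integer values for the indeterminates, the values $Y_f^j$ for all alternatives $f$ can be computed in total time $O(N)$.*

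*Proof.* Split $z_f$ into its constant part $z_f^0$ and its linear part $z_f^1$. For $S\subseteq\{1,\dots,k\}$, let
$$P^S=\sum_\theta\sigma(\theta(\vec u))\prod_{i=1}^kw(\theta(F_i))\prod_{i\in S}z^1_{\theta(F_i)}\prod_{i\notin S}z^0_{\theta(F_i)}.$$
The part of $\sum_{\vec c}\sigma(\vec c)P_{\vec c}$ that has degree $j$ in $x$ is $\sum_{|S|=j}P^S$. By (2), its derivative with respect to $x_f$ is $Y^j_f$.

Suppose that $f$ belongs to the relation of $F_i$, and let $f_0$ be the fact of $r_0$ in its block. If $i\notin S$, then $\partial P^S/\partial x_f=0$. If $i\in S$, the derivative is $m(f)-m(f_0)$. Here $m(h)$ is the sum defining $P^S$, restricted to $\theta(F_i)=h$ and with the factor $z^1_h$ omitted.

Attach each factor $s_{v,\theta(v)}$ to one fixed atom containing $v$. Every summand is then a product of one number per atom, determined by the fact to which the atom is mapped. Root the join tree at $F_i$ and run the sum-product form of Yannakakis's bottom-up pass [24]. Each node sends its parent, for each valuation of their shared variables, the sum of the products over its subtree. This yields all values $m(h)$ with $O(N)$ operations on $O(\log N)$-bit numbers. There are constantly many pairs $(S,i)$. ∎

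**Estimating mass.** For a set $A$ of blocks and $b\in A$, let $D^j_A(b)$ be the total mass of the size-$j$ terms that meet $b$ and meet only blocks of $A$.

**Lemma 4.** *Let $0<\eta<1$ with $1/\eta=O(N)$. In time $O(\eta^{-2}N\log N)$ one can compute numbers $\tilde D(b)$ such that, with high probability, $|\tilde D(b)-D^j_A(b)|\le\eta D_A^j(b)$ for all $b\in A$.*

*Proof.* Set $x_f=0$ for alternatives outside the blocks of $A$. Give all other indeterminates independent uniform values in $\{-1,1\}$. By Lemma 3, we can compute
$$Z_b=\sum_{f\in b\setminus r_0}(Y_f^j)^2$$
for all $b\in A$ in time $O(N)$. Distinct multilinear monomials are orthonormal, so $\mathbb E[Z_b]=D^j_A(b)$.

Bonami's lemma [22, Chapter 9] states that a real multilinear polynomial $Y$ of degree at most $t$ in independent uniform signs satisfies $\mathbb E[Y^4]\le9^t\,\mathbb E[Y^2]^2$. With the triangle inequality in $L^2$, this gives
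$$\mathbb E[Z_b^2]^{1/2}\le\sum_f\mathbb E[(Y^j_f)^4]^{1/2}\le3^t\,\mathbb E[Z_b].$$
If $\mathbb E[Z_b]=0$, then $Z_b$ is always 0. Otherwise, by Chebyshev's inequality, the mean of $\lceil4\cdot9^t/\eta^2\rceil$ independent copies has relative error at most $\eta$ with probability at least $3/4$. Take the median of $O(\log N)$ such means and apply a union bound over the blocks. ∎

The random points in this proof are generally not repairs. This is why the bound does not depend on block sizes: a random repair would almost always miss a term whose facts lie in large blocks.

**The strategy.** Put $\eta=1/\lceil5/\varepsilon\rceil$, and give each block the *capacity* $\mathsf{cap}(b)=(W/\eta)\,\mathsf{cost}(b)$. The variable $e(b)$ estimates the load of $b$. It is not reset between rounds.

**Algorithm 1: Settle**

```
e(b) := 0 for every block b
for j := d down to 1:
    A := the inconsistent blocks of db;  B := ∅;  Λ := 0
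    while Λ ≤ 2 · max_b cap(b):
        λ := max(1, ⌊ηΛ⌋)
        compute D̃ for (j, A) by Lemma 4, with fresh randomness
        e(b) := e(b) + λ · D̃(b) for every b in A
        move every b in A with e(b) ≥ cap(b) from A to B
        Λ := Λ + λ
    ask about B;  db := db|B;  update the base repair
```

**Example 2.** In Example 1, with unit costs and large $n$, the load of Cyd's block grows $n$ times faster than that of any order $o_1,\dots,o_n$. It is the only block asked about in the first round. If the reply is North, no terms remain and nothing else is asked. If the reply is South, there are $n$ terms of size 1, and the second round asks about their blocks. ∎

**Runtime Analysis.** After $O(1/\eta)$ iterations of the inner loop, we have $\Lambda\ge2/\eta$. From then on, each iteration multiplies $\Lambda$ by at least $1+\eta/2$. Capacities are polynomial in $N$, so a round has $O(\eta^{-1}\log N)$ iterations. All estimates are fractions with a common denominator and have $O(\log N)$ bits. The total time is $O(\varepsilon^{-3}N\log^2N)$.

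**Proof of Correctness.** By a union bound over the iterations, with high probability every estimate satisfies the bound of Lemma 4. Assume that this happens.

For the analysis, let each iteration add $\lambda\mu(M)$ to the charge of every size-$j$ term $M$ that meets only blocks of $A$. This raises the load of each $b\in A$ by $\lambda D^j_A(b)$ and changes no other load. Consequently, after every iteration,
$$(1-\eta)\,\mathsf{load}(b)\le e(b)\le(1+\eta)\,\mathsf{load}(b).$$
In particular, every block asked about has load at least $\mathsf{cap}(b)/(1+\eta)$.

Next we bound loads from above. If $b\in A$ at the start of an iteration, then $e(b)<\mathsf{cap}(b)$, so $\mathsf{load}(b)<\mathsf{cap}(b)/(1-\eta)$. There are two cases.

- If $\lambda=1$, the load rises by at most $W\le\eta\,\mathsf{cap}(b)$.
- Otherwise $\lambda\le\eta\Lambda$. The set $A$ only shrinks during a round, so $D^j_A(b)$ has not increased since the round began. Hence $\Lambda D^j_A(b)\le\mathsf{load}(b)$, and the load rises by at most $\eta\,\mathsf{load}(b)$.

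Thus, at all times,
$$\mathsf{load}(b)\le\frac{1+\eta}{1-\eta}\,\mathsf{cap}(b)<2\,\mathsf{cap}(b).\tag{3}$$

Suppose that $B$ fails to cover some size-$j$ term $M$ at the end of round $j$. Then $M$ was charged in every iteration of the round, so $y_M=\Lambda\mu(M)\ge\Lambda>2\max_b\mathsf{cap}(b)$. This contradicts (3). By Lemma 1, the degree after round $j$ is at most $j-1$, so the final instance is settled.

Finally, Lemma 2 bounds the ratio by
$$d\,\frac{(1+\eta)^2}{1-\eta}\le d(1+5\eta)\le d(1+\varepsilon),$$
where we used $\eta\le1/5$. This proves Theorem 1. ∎

### 4.3 Computing Consistent Answers

The same polynomials also solve CQA itself, with no expert.

**Theorem 2.** *Let $q$ be an acyclic self-join-free aggregate query. There are randomized algorithms that, with high probability,*

1. *compute the set of blocks that matter, and hence decide whether $\mathsf{OUT}_c=\mathsf{OUT}_p$, in time $O(N)$; and*
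2. *if $q$ is free-connex, compute $\mathsf{OUT}_c$ in time $O(N+|\mathsf{OUT}_c|)$.*

The proof is in Appendix A.1. For COUNT, part 2 lists exactly the groups that occur in every repair with the same count.

### 4.4 Extension to Set Semantics

Under set semantics, any one of many witnesses suffices for an answer. A strategy may then have to search for a witness that the optimum simply points to. The following definition captures when this cannot happen.

**Definition 2.** An atom is *inert* if each of its non-key positions holds a variable that occurs only once in the query, counting the head. Let $C$ be the closure of the free variables. The query is *anchored* if $\mathsf{key}(F)\subseteq C$ for every atom $F$ that is not inert.

**Theorem 3.** *Let $q$ be a self-join-free query under set semantics.*

1. *If $q$ is anchored, a deterministic polynomial-time strategy succeeds with ratio $d$ in $d$ rounds. If $q$ is also acyclic and $C$-connex, the guarantees of Theorem 1 hold.*
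2. *If $q$ is not anchored, every strategy with success probability at least $1/2$ has ratio $\Omega(N)$, even with unit costs and unlimited time and rounds.*

The proof is in Appendix A.2. The near-linear case includes all acyclic self-join-free full queries, as well as the 2-path and 3-path queries in the worst-case study of [16].

## 5 Worst-Case Study

We now examine whether the guarantees of Theorem 1 can be improved. Only the bounds on running time are conditional. They use the following standard assumption, whose case $\ell=2$ concerns triangle detection.

**Hypothesis H.** For no $\ell\ge2$ is there a bounded-error algorithm that decides in time $m\log^{O(1)}m$ whether an $\ell$-uniform hypergraph with $m$ edges has $\ell+1$ vertices all of whose $\ell$-subsets are edges.

For every cyclic self-join-free Boolean query, one of these problems reduces in linear time to evaluating the query on databases without key constraints [10].

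**Theorem 4.** *Let $q$ be a self-join-free aggregate query, and let $F_1,\dots,F_d$, with $d\geq1$, be atoms of $q$ that have a non-key position. The following hold on instances in which only the relations of these atoms may be inconsistent.*

1. *With unit costs, no strategy guarantees a ratio below $d$ with probability above $1-1/d$.*
2. *With costs at most $N^d$, no strategy with fewer than $d$ rounds guarantees a ratio below $N$ with probability above $1-1/d$.*
3. *Suppose that the sets $\mathsf{key}(F_i)$ have pairwise distinct closures. Then, even with unit costs, every deterministic strategy with fewer than $d$ rounds has ratio $N^{\Omega(1)}$.*
4. *If $q$ is cyclic and Hypothesis H holds, no strategy running in time $N\log^{O(1)}N$ guarantees a finite ratio with probability $2/3$.*

Part 1 is the familiar lower bound for a conjunction [13, 14], placed inside $q$.

*Proof.* For parts 1 and 2, start with the facts of a single embedding, each of weight 1. For $i\le d$, add a fact of weight 0 to the block $b_i$ of $F_i$. To reach any desired size $N$, add further facts of weight 0 to $b_1$. Let $r_i$ be a repair that takes a fact of weight 0 in $b_i$ and the facts of weight 1 elsewhere. When $r_i$ is the true repair, a set of questions settles the instance if and only if it contains $b_i$.

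If the failure probability is below $1/d$, some outcome of the coins succeeds on all of $r_1,\dots,r_d$. We may therefore assume that the strategy is deterministic.

*(1)* Answer every question with the fact of weight 1. The strategy must eventually ask about every $b_i$, since it would otherwise fail on $r_i$. Choose $b_i$ among the blocks asked about last. On $r_i$, the strategy asks the same questions up to that round and pays at least $d$, whereas $\mathsf{OPT}=1$.

*(2)* Let $\mathsf{cost}(b_i)=N^i$, and number the rounds $1,2,\dots$. On $r_i$, a strategy with ratio below $N$ never asks about $b_{i+1},\dots,b_d$. We show by induction that on $r_d$ it does not ask about these blocks in round $i$. By the induction hypothesis, the earlier rounds avoid $b_i,\dots,b_d$, so their replies are the same for $r_d$ and $r_i$. Round $i$ is therefore also the same. Hence $b_d$ is not asked about before round $d$.

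*(3)* See Appendix A.3.

*(4)* Take an arbitrary database and give every fact weight 1. Add a new fact of weight 0 to each block of the relation of $F_1$. A repair that takes all the new facts has an empty result. Since $q$ is self-join-free, any embedding into the original database lies in some repair, whose result is then nonempty. So the instance is settled if and only if the original database has no embedding.

A successful strategy with a finite ratio asks a question if and only if the instance is not settled. It therefore evaluates the Boolean version of $q$, and the claim follows from [10]. ∎

**Proposition 2.** *Under Hypothesis H, Theorem 1 fails for some acyclic COUNT query with a self-join.*

*Proof.* Let $c$ be a constant, and consider
$$q()\text{ :- }T(\underline c,x),\ E_1(\underline{x,y}),\ E_2(\underline{y,z}),\ E_3(\underline{z,x'}),\ T(\underline c,x').$$
Given a graph, let each $E_i$ be its symmetric edge relation. Let $T$ have a single block, with a fact for each non-isolated vertex and one for a new isolated vertex. The repair that selects $v$ counts the closed walks of length 3 from $v$. Hence the instance is settled if and only if the graph has no triangle. Conclude as in Theorem 4(4). ∎

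## 6 Conclusion

We studied the cost of cleaning a database until its consistent and possible answers coincide. For acyclic self-join-free COUNT and SUM queries, a randomized near-linear-time strategy comes within a factor $(1+\varepsilon)d$ of the optimum in $d$ rounds, regardless of the attack graph. Under set semantics, a self-join-free query admits a constant factor exactly when it is anchored.

We have not implemented the strategy, and the constants in its analysis are exponential in the query size. It remains open whether randomization can be removed from Theorems 1 and 2, and which queries with self-joins admit near-linear time.

## A Missing Proofs

We use a standard decomposition of a $C$-connex query (compare [6]). Add an atom with variable set $C$, and root a join tree at it. The subtrees below the root partition $q$ into *parts* $q_1,\dots,q_p$. By the join tree property, a variable outside $C$ occurs in only one part, and $C_i=C\cap\mathsf{vars}(q_i)$ is contained in the top atom of $q_i$.

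The hypergraph $\{C_1,\dots,C_p\}$ is acyclic. It is obtained from the hypergraph of $q$ by deleting the variables outside $C$ and then deleting hyperedges contained in others. Both operations preserve acyclicity.

### A.1 Proof of Theorem 2

A nonzero polynomial of degree at most $t$ vanishes with probability at most $t/H$ when its variables are independent and uniform in $\{1,\dots,H\}$ [23]. We take $H=\lceil tN^{\gamma+1}\rceil$. In each part of the theorem, correctness requires at most $N$ nonzero polynomials not to vanish.

*(1)* A block matters if and only if a term meets it. Equivalently, $Y^j_f$ is a nonzero polynomial for some alternative $f$ in the block and some $j\le d$. Evaluate all $Y_f^j$ at one random point by Lemma 3, and report the blocks that have a nonzero value. The instance is settled if and only if no block matters.

*(2)* Decompose $q$ with $C$ the set of free variables. Then
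$$g_{\vec c}(r)=\prod_{i=1}^pg^i_{\vec c|C_i}(r),$$
where $g^i$ is the aggregate query $q_i$ grouped by $C_i$. The factors depend on disjoint sets of relations, which are repaired independently. So the product is a nonzero constant if and only if every factor is a nonzero constant.

By (2), $g^i_{\vec a}$ is constant if and only if its polynomial $P^i_{\vec a}$ is constant. Only projections $\vec a$ of facts of the top atom can have a nonzero polynomial, and there are at most $N$ of these over all parts. One bottom-up pass evaluates $P^i_{\vec a}$ at a given point for all $\vec a$ at once.

Evaluate at $x=0$ and at a random point, and keep $\vec a$ if the two values are equal and nonzero. With high probability, this keeps exactly the nonzero constant factors. The consistent answers are then the tuples in the join of the kept relations, each paired with the product of its values. This join is full and acyclic, so Yannakakis's algorithm computes it in time $O(N+|\mathsf{OUT}_c|)$. ∎

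### A.2 Proof of Theorem 3

*(1)* Replace each inert atom and its relation by their projections on the key. This projection is the same in all repairs, so the query results and $\mathsf{OPT}$ do not change. The deleted variables occur in no key, so $C$ loses only deleted variables. Acyclicity and $C$-connexity are preserved.

Since $q$ is anchored, every atom with a variable outside $C$ now consists only of key positions. Its facts therefore belong to every repair. Let $q_C$ be the set of atoms whose variables all lie in $C$. Let $\Theta$ be the set of restrictions to $C$ of embeddings into $\mathbf{db}$.

Two embeddings into one repair that agree on the free variables agree on $C$. Hence, writing $[\cdot]$ for an indicator,
$$[\vec c\in q(r)]=\sum_{\nu\in\Theta,\ \nu(\vec u)=\vec c}\ \prod_{F\in q_C}[\nu(F)\in r].\tag{4}$$
Each summand depends on at most $d$ blocks. The vector of these indicators thus has degree at most $d$, and Proposition 1 applies.

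Now suppose that $q$ is $C$-connex, and decompose it into parts. For each part, create a new relation, all of whose positions are key positions, containing the projections on $C_i$ of the embeddings of $q_i$. Semijoins compute these relations in time $O(N)$.

Let $q'$ consist of $q_C$ and the new atoms, with the same head as $q$. It is self-join-free. It is acyclic because $\{C_1,\dots,C_p\}$ is acyclic and each atom of $q_C$ is contained in some $C_i$. Its embeddings are exactly $\Theta$. With all weights 1, its aggregate value is the right-hand side of (4), so Theorem 1 applies.

*(2)* Let $F$ be an atom that is not inert and has $\mathsf{key}(F)\not\subseteq C$. Choose a non-key position $\pi$ of $F$ that holds a constant, or a variable occurring at least twice in the query.

For $i=1,\dots,n$, let $\theta_i$ map each variable $v\in C$ to a new constant $a_v$, and each $v\notin C$ to a new constant $a_{v,i}$. The instance $\bigcup_i\theta_i(q)$ is consistent because $C$ is closed. The facts $f_i=\theta_i(F)$ lie in $n$ different blocks. To the block of $f_i$, add the fact $f_i'$ obtained by writing a new constant $\bot$ at position $\pi$. The instance has size $\Theta(n)$.

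All $\theta_i$ produce the same answer $\vec c$. The constant $\bot$ occurs only at position $\pi$. So an embedding can use some $f'_i$ only if $\pi$ holds a variable with no other occurrence in the body. That variable is then free, and the answer is the tuple $\vec c\,'$ obtained from $\vec c$ by giving it the value $\bot$. It follows that:

- $\vec c$ is returned if and only if the repair contains some $f_i$;
- in the special case just described, $\vec c\,'$ is returned if and only if the repair contains some $f_i'$;
- no other tuple is ever returned.

Choose $i$ uniformly at random. Let $r^*$ contain $f_i$, and $f'_h$ for all $h\ne i$. Asking about the block of $f_i$ and one other inconsistent block settles the instance, so $\mathsf{OPT}\le2$.

However, the instance is not settled until the block of $f_i$ has been asked about, and all earlier replies are primed facts. For any fixed coins, the first $m$ questions therefore include that block with probability at most $m/n$. Success probability $1/2$ requires a ratio of at least $n/4$. ∎

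### A.3 Proof of Theorem 4(3)

Let $K_i$ be the closure of $\mathsf{key}(F_i)$. Since these sets are distinct, we can number the atoms so that $K_i\subseteq K_j$ implies $i\le j$.

**The instance.** Let $n\geq2$, and let $\Omega$ be the set of tuples $\omega=(\omega_1,\dots,\omega_d)$ of integers with $1\le\omega_j\le n^{2^{d-j}}$. Define
$$\theta_\omega(v)=\big(v,\ (\omega_j)_{j:\,v\notin K_j}\big),$$
and take the facts of all $\theta_\omega(q)$, each with weight 1.

For every atom $G$, we have $\mathsf{key}(G)\subseteq K_j$ if and only if $\mathsf{vars}(G)\subseteq K_j$. So the key of $\theta_\omega(G)$ records the same coordinates of $\omega$ as the whole fact, and the instance is consistent.

The relation of $F_i$ has $m_i=n^{2^d-1-h_i}$ blocks, where
$$h_i=\sum_{j:\,K_i\subseteq K_j}2^{d-j}.$$
This sum includes $j=i$ and no smaller index, so $2^{d-i}\le h_i<2^{d-i+1}$. Hence $m_{i+1}\ge n\,m_i$. Also, for uniform $\omega$, the block of $\theta_\omega(F_i)$ is uniform among the $m_i$ blocks.

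Now add a fact of weight 0 to every block of $F_1,\dots,F_d$. The instance has at most $2kn^{2^d}$ facts.

**The adversary.** Suppose that a deterministic strategy with at most $d-1$ rounds always succeeds with ratio $\rho<n/d$. Number its rounds $1,2,\dots$. In round $i$, reply with the fact of weight 1 for blocks of $F_1,\dots,F_i$, and with the fact of weight 0 for blocks of $F_{i+1},\dots,F_d$. We may assume that no block is asked about twice.

The replies before round $i$ agree with a true repair that takes weight 0 in every block of $F_i$. For that repair, $\mathsf{OPT}\le m_i$. So rounds $1,\dots,i$ contain at most $\rho m_i$ questions in total.

Blocks of $F_i$ receive replies of weight 0 only before round $i$. There are no such replies for $F_1$, and at most $\rho m_{i-1}<m_i/d$ for $F_i$ with $i>1$. By a union bound, some $\theta_\omega$ meets no block with such a reply.

When the strategy stops, one remaining repair therefore contains $\theta_\omega(q)$ and has a nonempty result. Another takes weight 0 in every block of $F_d$ and has an empty result. The instance is not settled, a contradiction. Thus $\rho\ge n/d=N^{\Omega(1)}$. ∎
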